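# A Short Proof of the Invertibility of the Back-Projection on Radon-Compatible Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The back-projection is the adjoint of the Radon transform. It turns a measure on the set of hyperplanes into a superposition of ridges, which explains its role in the theory of shallow neural networks. Unser (2022) proved that it is invertible on a broad family of Radon-compatible Banach spaces and identified its null space in the complemented case. We reprove this theorem in full from a single isometry and its transpose. The only analytic input is Fourier inversion in polar coordinates. We need neither the range theorem, nor the continuity of the inverse Radon transform, nor its inversion on tempered distributions. We then give direct proofs of the two main applications: the inversion on even measures and the variational optimality of ReLU networks.

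## 1. Introduction

A ReLU neuron is a function $x\mapsto(\xi^{\mathsf T}x-t)_+$ on $\mathbb R^d$, with a unit direction $\xi$ and an offset $t$. Its Laplacian is the surface measure of the hyperplane $\xi^{\mathsf T}x=t$. If neurons are superposed with a weight measure $\mu$, then the Laplacian of the network is the back-projection $\mathrm R^*\mu$. To recover the weights from the network, one must therefore invert $\mathrm R^*$. This is the basis of the Radon-domain regularization of Ongie et al. (2020) and Parhi and Nowak (2021); see Ongie and Parhi (2026) for a recent account.

Because $\mathrm R^*$ has a large null space, its domain must be chosen with care. The main result of Unser (2022, Theorem 7) associates a suitable domain with every admissible Radon-domain norm. Its proof draws on two classical theorems:

- the Radon transform is a homeomorphism of the Schwartz space onto its range (Hertle, 1983; Helgason, 2011);
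- the filtered Radon transform is invertible on all tempered distributions (Ludwig, 1966).

It then introduces two auxiliary range spaces and identifies them through a bidual. The later extension to the $k$-plane transform by Parhi and Unser (2024) has the same foundation, which they obtain from the closedness of the range and the open-mapping theorem for Fréchet spaces.

We show that this apparatus can be removed. The Banach norms already make the Radon transform an isometry, so the continuity of its inverse in the Schwartz topology is never needed. Our contributions are proofs of known results:

- a two-paragraph proof of all seven assertions of the main theorem;
- a direct identification of the Radon-compatible measures with the even measures;
- a proof of the optimality of ReLU networks (Unser, 2022, Theorem 12) that uses no abstract representer theorem. That statement lacks a boundedness hypothesis, and we prove it under one that is necessary and sufficient.

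Section 2 establishes the one property of the Radon transform that we need. The main theorem is proved in Section 3. Sections 4 and 5 contain the applications and play no part in that proof.

## 2. Mathematical Preliminaries

### 2.1 Notations

The Radon domain is $\mathcal Z=\mathbb R\times\mathbb S^{d-1}$, with points $z=(t,\xi)$. Parity on $\mathcal Z$ refers to the map $z\mapsto-z$. We write $\mathcal S$ for the real Schwartz functions, $C_0$ for the continuous functions that vanish at infinity, and $\mathcal M=(C_0)'$ for the finite signed measures with the total-variation norm. A prime denotes a continuous dual. The Fourier transform is $\widehat\varphi(w)=\int\varphi(x)\mathrm e^{-\mathrm jw^{\mathsf T}x}\,\mathrm dx$. For functions on $\mathcal Z$, it acts on the variable $t$ only.

### 2.2 Radon Transform

#### 2.2.1 Classical Integral Formulation

The Radon transform and the back-projection are
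$$
\mathrm R\varphi(t,\xi)=\int_{\xi^\perp}\varphi(t\xi+u)\,\mathrm du,
\qquad
\mathrm R^*g(x)=\int_{\mathbb S^{d-1}}g(\xi^{\mathsf T}x,\xi)\,\mathrm d\xi .
$$
Let $\mathrm K_{\rm rad}$ be the filter in $t$ with frequency response $|\omega|^{d-1}/\big(2(2\pi)^{d-1}\big)$. The filtered back-projection of $\phi\in\mathcal S(\mathcal Z)$ is then
$$
\mathrm R^*\mathrm K_{\rm rad}\phi(x)=\frac1{2(2\pi)^d}\int_{\mathbb S^{d-1}}\int_{\mathbb R}\widehat\phi(\omega,\xi)\,\mathrm e^{\mathrm j\omega\xi^{\mathsf T}x}|\omega|^{d-1}\,\mathrm d\omega\,\mathrm d\xi. \tag{1}
$$
The next lemma is classical, and we include its usual proof.

**Lemma 1.** *The map $\mathrm R:\mathcal S(\mathbb R^d)\to\mathcal S(\mathcal Z)$ is continuous, and $\mathrm R^*\mathrm K_{\rm rad}\mathrm R\varphi=\varphi$ for all $\varphi\in\mathcal S(\mathbb R^d)$.*

**Proof.** Fubini's theorem gives the Fourier-slice identity
$$
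\widehat{\mathrm R\varphi}(\omega,\xi)=\widehat\varphi(\omega\xi). \tag{2}
$$
Every derivative of the right-hand side is a finite sum of terms $\omega^nb(\xi)(\partial^k\widehat\varphi)(\omega\xi)$ with $b$ smooth. Since $|\omega|=\|\omega\xi\|$, its Schwartz seminorms are controlled by those of $\widehat\varphi$, which proves continuity. If we insert (2) into (1), we obtain the Fourier inversion formula for $\varphi$ in polar coordinates. The factor $\frac12$ compensates for the double covering $(\omega,\xi)\mapsto\omega\xi$. ∎

#### 2.2.2 Distributional Extension

Let $\mathcal S_{\rm Rad}=\mathrm R(\mathcal S(\mathbb R^d))$, with the topology of $\mathcal S(\mathcal Z)$. As in Unser (2022, Definition 4), the back-projection of $g$ in $\mathcal S'_{\rm Rad}$ or $\mathcal S'(\mathcal Z)$, and the filtered Radon transform of $f\in\mathcal S'(\mathbb R^d)$, are defined by
$$
\langle\mathrm R^*g,\varphi\rangle=\langle g,\mathrm R\varphi\rangle,\qquad\varphi\in\mathcal S(\mathbb R^d), \tag{3}
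$$
$$
\langle\mathrm K_{\rm rad}\mathrm Rf,\phi\rangle=\langle f,\mathrm R^*\mathrm K_{\rm rad}\phi\rangle,\qquad\phi\in\mathcal S_{\rm Rad}. \tag{4}
$$
By Lemma 1, (3) defines a tempered distribution and (4) defines a linear functional on $\mathcal S_{\rm Rad}$. We do not assume that the latter is continuous. For the distributions $f$ that occur below, its continuity comes out of the proof.

## 3. Radon-Compatible Banach Spaces

### 3.1 Invertibility of the Back-Projection

Let $\mathcal X$ be a Banach space with continuous and dense embeddings $\mathcal S(\mathcal Z)\hookrightarrow\mathcal X\hookrightarrow\mathcal S'(\mathcal Z)$. By Lemma 1, $\|\varphi\|_{\mathcal Y}=\|\mathrm R\varphi\|_{\mathcal X}$ is a continuous norm on $\mathcal S(\mathbb R^d)$. We set
$$
\mathcal X_{\rm Rad}=\text{the closure of }\mathcal S_{\rm Rad}\text{ in }\mathcal X,
\qquad
\mathcal Y=\text{the completion of }\big(\mathcal S(\mathbb R^d),\|\cdot\|_{\mathcal Y}\big).
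$$
The test functions embed continuously and densely in these spaces. Restriction therefore identifies $\mathcal X'_{\rm Rad}=(\mathcal X_{\rm Rad})'$ with a subspace of $\mathcal S'_{\rm Rad}$, and $\mathcal Y'$ with a subspace of $\mathcal S'(\mathbb R^d)$. On $\mathcal Y$ and $\mathcal X_{\rm Rad}$, the symbols $\mathrm R$ and $\mathrm R^*\mathrm K_{\rm rad}$ denote extensions by continuity.

When $\mathcal X=\mathcal X_{\rm Rad}\oplus\mathcal X^{\rm c}_{\rm Rad}$, a functional on one summand is regarded as an element of $\mathcal X'$ that vanishes on the other (Unser, 2022, Appendix A). The filtered back-projection of a general $\phi\in\mathcal X$ is then defined by duality: it is the element of $\mathcal Y$, necessarily unique, for which (4) holds for all $f\in\mathcal Y'$. The existence of all these extensions is part of what we prove.

**Theorem 2 (Unser, 2022, Theorem 7).** *For every such $\mathcal X$, the following hold.*

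1. *The map $\mathrm R^*:\mathcal X'_{\rm Rad}\to\mathcal S'(\mathbb R^d)$ is injective, and $\mathrm K_{\rm rad}\mathrm R\mathrm R^*=\mathrm{Id}$ on $\mathcal X'_{\rm Rad}$.*
2. *The map $\mathrm R^*\mathrm K_{\rm rad}$ is an isometry of $\mathcal X_{\rm Rad}$ onto $\mathcal Y$, and $\mathrm R\mathrm R^*\mathrm K_{\rm rad}=\mathrm{Id}$ on $\mathcal X_{\rm Rad}$.*
3. *We have $\mathrm R^*(\mathcal X'_{\rm Rad})=\mathcal Y'$, and the dual pairs $(\mathcal Y,\mathcal Y')$ and $(\mathcal X_{\rm Rad},\mathcal X'_{\rm Rad})$ are isometrically isomorphic.*

*If $\mathcal X_{\rm Rad}$ has a closed complement $\mathcal X^{\rm c}_{\rm Rad}$ in $\mathcal X$, then the following hold as well.*

4. *$\mathcal X'=\mathcal X'_{\rm Rad}\oplus(\mathcal X^{\rm c}_{\rm Rad})'$.*
5. *The null space of $\mathrm R^*:\mathcal X'\to\mathcal Y'$ is $(\mathcal X^{\rm c}_{\rm Rad})'$.*
6. *The null space of $\mathrm R^*\mathrm K_{\rm rad}:\mathcal X\to\mathcal Y$ is $\mathcal X^{\rm c}_{\rm Rad}$.*
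7. *The operator $\mathrm R\mathrm R^*\mathrm K_{\rm rad}$ is a continuous projector of $\mathcal X$ onto $\mathcal X_{\rm Rad}$. Its adjoint is $\mathrm K_{\rm rad}\mathrm R\mathrm R^*$, a continuous projector of $\mathcal X'$ onto $\mathcal X'_{\rm Rad}$.*

**Proof.** *First part.* By Lemma 1 and the definition of $\|\cdot\|_{\mathcal Y}$, the maps $\mathrm R$ and $\mathrm R^*\mathrm K_{\rm rad}$ are mutually inverse isometries between the dense subspaces $\mathcal S(\mathbb R^d)\subseteq\mathcal Y$ and $\mathcal S_{\rm Rad}\subseteq\mathcal X_{\rm Rad}$. They extend to mutually inverse isometries $U:\mathcal Y\to\mathcal X_{\rm Rad}$ and $U^{-1}$, which is Item 2. Hence $g\mapsto g\circ U$ and $f\mapsto f\circ U^{-1}$ are mutually inverse isometries between $\mathcal X'_{\rm Rad}$ and $\mathcal Y'$. Evaluated on test functions, these two maps are exactly (3) and (4), so that
$$
\mathrm R^*g=g\circ U,\qquad\mathrm K_{\rm rad}\mathrm Rf=f\circ U^{-1}.
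$$
This gives Item 1. It also gives Item 3, because $\langle g\circ U,U^{-1}\phi\rangle=\langle g,\phi\rangle$.

*Second part.* Let $P$ be the projector onto $\mathcal X_{\rm Rad}$ along $\mathcal X^{\rm c}_{\rm Rad}$, which is bounded by the closed-graph theorem. The subspaces $\mathcal X'_{\rm Rad}$ and $(\mathcal X^{\rm c}_{\rm Rad})'$ of $\mathcal X'$ are the range and the null space of the projector $P^*:g\mapsto g\circ P$, which is Item 4. For $g\in\mathcal X'$, (3) still reads $\mathrm R^*g=g\circ U$. This is zero exactly when $g$ vanishes on $\mathcal X_{\rm Rad}$, which is Item 5. For $f\in\mathcal Y'$, the extension by zero of $\mathrm K_{\rm rad}\mathrm Rf$ is $f\circ U^{-1}P$. Thus (4) holds on $\mathcal Y'\times\mathcal X$ with $\mathrm R^*\mathrm K_{\rm rad}=U^{-1}P$, whose null space is that of $P$. This is Item 6. Finally,
$$
\mathrm R\mathrm R^*\mathrm K_{\rm rad}=UU^{-1}P=P,
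\qquad
\mathrm K_{\rm rad}\mathrm R\mathrm R^*g=g\circ UU^{-1}P=P^*g,
$$
which is Item 7. ∎

The operator in Item 6 depends on the chosen complement, as the statement requires. Defining it by duality loses no generality. Indeed, let $B:\mathcal X\to\mathcal Y$ be any bounded operator that agrees with $\mathrm R^*\mathrm K_{\rm rad}$ on $\mathcal S_{\rm Rad}$. Then $BU=\mathrm{Id}$, so $UB$ is a projector onto $\mathcal X_{\rm Rad}$ with null space $\ker B$. Hence $B=U^{-1}(UB)$ is the operator of the theorem for the complement $\ker B$.

### 3.2 Connection with Prior Works

The space $\mathcal Y$ and the isometry $U$ are due to Unser (2022). His proof obtains the inverse of $\mathrm R^*$ from a second source, the inversion theorem on $\mathcal S'(\mathbb R^d)$. It must then reconcile the two constructions, which is the purpose of the auxiliary spaces and the bidual. In our proof every operator is expressed through $U$ and $P$, so there is nothing to reconcile.

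Completion and transposition are standard operations. The closest use of them that we know in this context is that of Neumayer and Unser (2022, Section 4), who start from a homeomorphism between spaces of test functions. We use only a continuous map with an algebraic left inverse. Our proof therefore applies unchanged to the $k$-plane transform, with its classical inversion formula (Parhi and Unser, 2024, Theorem 5.1) in place of Lemma 1.

## 4. Radon-Domain Sampling Functionals

For the usual norms, $\mathcal X_{\rm Rad}$ has a concrete description (Neumayer and Unser, 2022; Parhi and Unser, 2024). We derive it by removing the low frequencies, the classical device for proving the density of Lizorkin spaces (see Samko, 1982).

**Proposition 3.** *If $\mathcal X=L_p(\mathcal Z)$ with $1<p<\infty$, or $\mathcal X=C_0(\mathcal Z)$ with $p=\infty$, then $\mathcal X_{\rm Rad}$ is the space $\mathcal X_{\rm even}$ of even elements of $\mathcal X$.*

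**Proof.** Radon transforms are even, and the even Schwartz functions are dense in $\mathcal X_{\rm even}$. It thus suffices to approximate an even $\phi\in\mathcal S(\mathcal Z)$ by elements of $\mathcal S_{\rm Rad}$. Choose an even $k\in\mathcal S(\mathbb R)$ with $\widehat k=1$ near $0$, and set
$$
k_\epsilon=\epsilon k(\epsilon\,\cdot),\qquad\phi_\epsilon=\phi-k_\epsilon*_t\phi .
$$
Then $\widehat\phi_\epsilon$ is an even Schwartz function that vanishes for small $|\omega|$. The map $w\mapsto(\|w\|,w/\|w\|)$ has bounded derivatives outside any ball around the origin. Hence $\widehat\varphi_\epsilon(\omega\xi)=\widehat\phi_\epsilon(\omega,\xi)$ defines a Schwartz function $\varphi_\epsilon$ on $\mathbb R^d$, which is real because $\phi_\epsilon$ is. By (2), $\phi_\epsilon=\mathrm R\varphi_\epsilon$. Young's inequality in $t$ now gives, as $\epsilon\to0$,
$$
\|\phi-\phi_\epsilon\|_{L_p(\mathcal Z)}\le C_\phi\|k_\epsilon\|_{L_p(\mathbb R)}=O(\epsilon^{1-1/p})\to0 .\qquad∎
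$$

Theorem 2 therefore applies with the odd functions as complement, and $P$ is the norm-one projector onto the even part. This choice agrees with the classical formula. For $\phi\in\mathcal S(\mathcal Z)$, the functions $\varphi_\epsilon$ built from $P\phi$ converge to $U^{-1}P\phi$ in $\mathcal Y$, and they converge uniformly to (1) by dominated convergence.

For $\mathcal X=C_0(\mathcal Z)$, the space $\mathcal M_{\rm Rad}=\mathcal X'_{\rm Rad}$ is isometrically the space $\mathcal M_{\rm even}$ of even measures, and
$$
\mathrm K_{\rm rad}\mathrm R\mathrm R^*\mu=\mu\qquad\text{for all }\mu\in\mathcal M_{\rm even}. \tag{5}
$$
In particular, the functional that samples $\mathcal X_{\rm Rad}$ at $z$ is $e_z=\frac12(\delta_z+\delta_{-z})$.

## 5. Variational Optimality of ReLU Networks

### 5.1 Learning with Radon-Domain Regularization

The regularization operator is $\Delta_{\rm R}=\mathrm K_{\rm rad}\mathrm R\Delta$. To describe its native space, fix an even $\kappa\in\mathcal S(\mathbb R^d)$ with unit integral; the isotropic window of Unser (2022) is one such choice. The formula
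$$
\Pi f(x)=\langle f,\kappa\rangle-\sum_{i=1}^dx_i\langle f,\partial_i\kappa\rangle
$$
defines a projector onto the space $\mathcal P_1$ of affine functions. With $\rho_z(x)=(\xi^{\mathsf T}x-t)_+$, we set
$$
h(\cdot\,;z)=(\mathrm{Id}-\Pi)\rho_z,
\qquad
f_{\mu,p}(x)=p(x)+\int_{\mathcal Z}h(x;z)\,\mathrm d\mu(z).
$$
Since $\rho_z$ differs from $\frac12|\xi^{\mathsf T}\cdot-t|$ by an affine function, $h$ is even in $z$ and is the kernel of Unser's pseudoinverse $\Delta_{\rm R}^\dagger$. His native space $\mathcal M_{\Delta_{\rm R}}(\mathbb R^d)$ consists of the functions $f_{\mu,p}$ with $(\mu,p)\in\mathcal M_{\rm even}\times\mathcal P_1$. It carries the norm and the weak* topology of this product. Lemma 5 below shows that $f_{\mu,p}$ is well defined and determines $(\mu,p)$.

**Theorem 4 (Unser, 2022, Theorem 12).** *Let $E:\mathbb R\times\mathbb R\to\mathbb R$ be strictly convex in its second argument, let $(x_m,y_m)_{m=1}^M$ be data in $\mathbb R^d\times\mathbb R$ with $M>d+1$, and let $\lambda>0$. Assume that*
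$$
J(f)=\sum_{m=1}^ME\big(y_m,f(x_m)\big)+\lambda\|\Delta_{\rm R}f\|_{\mathcal M}
$$
*has a nonempty bounded sublevel set $\{J\le c\}$ in $\mathcal M_{\Delta_{\rm R}}(\mathbb R^d)$. Then the set $S$ of minimizers is nonempty, weak\* compact, and equal to the weak\* closed convex hull of its extreme points. Every extreme point can be written as*
$$
f(x)=b_0+b^{\mathsf T}x+\sum_{k=1}^{K_0}a_k(\xi_k^{\mathsf T}x-t_k)_+ \tag{6}
$$
*with $(t_k,\xi_k)\in\mathcal Z$, $K_0\le M-d-1$, and $\|\Delta_{\rm R}f\|_{\mathcal M}=\sum_k|a_k|$. All minimizers have the same regularization cost.*

The proof uses the following properties of the kernel.

**Lemma 5.** *For every $x$, we have $h(x;\cdot)\in C_0(\mathcal Z)$ and $\|h(x;\cdot)\|_{L_\infty}\le C(1+\|x\|)$. Moreover, $\Delta_{\rm R}f_{\mu,p}=\mu$ for all $(\mu,p)\in\mathcal M_{\rm even}\times\mathcal P_1$.*

**Proof.** The kernel is jointly continuous by dominated convergence. As it is even in $z$, we may assume that $t\ge0$. Then $0\le\rho_z(x)\le(\|x\|-t)_+$, so that
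$$
|h(x;z)|\le(\|x\|-t)_++(1+\|x\|)\int_{\mathbb R^d}(\|u\|-t)_+\big(|\kappa(u)|+\|\nabla\kappa(u)\|\big)\,\mathrm du .
$$
The right-hand side is at most $C(1+\|x\|)$ and tends to $0$ as $t\to\infty$.

Next, $\langle\rho_z,\Delta\varphi\rangle=\mathrm R\varphi(z)$ for $\varphi\in\mathcal S(\mathbb R^d)$. Indeed, the derivatives orthogonal to $\xi$ integrate to zero, and two integrations by parts along $\xi$ leave the integral of $\varphi$ over $\xi^{\mathsf T}x=t$. Since $\Delta$ annihilates $\mathcal P_1$, Fubini's theorem yields $\Delta f_{\mu,p}=\mathrm R^*\mu$. The claim follows from (5). ∎

**Proof of Theorem 4.** By Lemma 5, point evaluations are weak* continuous and the regularization cost of $f_{\mu,p}$ is $\|\mu\|_{\mathcal M}$. Hence $J$ is convex and weak* lower semicontinuous. Its bounded sublevel set is weak* compact by the Banach–Alaoglu theorem. It follows that $S$ is nonempty, convex, and weak* compact, and the Krein–Milman theorem applies. By strict convexity, all minimizers take the same value at each $x_m$. They therefore have the same regularization cost.

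Let $f=f_{\mu,p}$ be an extreme point of $S$. Suppose that the support of $\mu$ contains $N=M-d$ distinct pairs $\{\pm z_n\}$. Choose disjoint symmetric open neighborhoods $A_n$ of these pairs, so that $|\mu|(A_n)>0$. The functions
$$
g=f_{\nu,q},\qquad\nu=\sum_{n=1}^Nc_n\,\mu|_{A_n},\quad c\in\mathbb R^N,\quad q\in\mathcal P_1,
$$
form a space of dimension $N+d+1=M+1$. One of them is thus nonzero and vanishes at all $M$ data points. For this $g$ and small $|s|$, all the factors $1+sc_n$ are positive, so
$$
J(f+sg)=J(f)+\lambda s\sum_{n=1}^Nc_n|\mu|(A_n).
$$
The sum vanishes because $f$ is a minimizer. Then $f\pm sg\in S$, which contradicts the extremality of $f$.

Consequently, $\mu=\sum_{k=1}^{K_0}a_ke_{z_k}$ with $K_0\le M-d-1$ and distinct pairs $\{\pm z_k\}$. This gives $\|\mu\|_{\mathcal M}=\sum_k|a_k|$ and $f=p+\sum_ka_kh(\cdot\,;z_k)$, which has the form (6). ∎

### 5.2 Discussion

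The hypothesis on a sublevel set is absent from the original statement, but it cannot be dropped. For the strictly convex loss $E(y,v)=y^2+\mathrm e^v$, subtracting a positive constant from $f$ always lowers $J$, so $S$ is empty. If the $x_m$ lie in a hyperplane, then $S$ is invariant under the addition of affine functions that vanish there, so it cannot be both nonempty and compact.

The hypothesis is in fact implied by the conclusion, since a nonempty weak* compact $S$ is itself a bounded sublevel set. Theorem 4 thus covers every case in which the original statement is true.

It holds, in particular, if each $E(y_m,\cdot)$ is coercive and the $x_m$ do not lie in a hyperplane. A bound on $J(f_{\mu,p})$ then bounds $\|\mu\|_{\mathcal M}$ and the values $f_{\mu,p}(x_m)$. By Lemma 5, it also bounds the values $p(x_m)$, and hence $p$.

The dimension count in the proof is the classical argument for sparse measures, in the tradition of Zuhovickii (1948) and Fisher and Jerome (1975). Parhi and Nowak (2021) brought results of this kind to Radon-domain regularization, and we claim no novelty for the bound on $K_0$. Here the count replaces both the abstract representer theorem of Unser and Aziznejad (2022) and the separate determination of the extreme points of the unit ball of $\mathcal M_{\rm Rad}$.
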